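\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\Qu}{\overline{Q}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\I}{\mathcal{I}}
\begin{document}
\title{Uniqueness without Growth Conditions for the Finite-horizon Optimality Equation of Continuous-time Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-horizon optimality equation of a continuous-time Markov decision process is known to have a unique solution in a weighted space $B_w$ when $w$ satisfies suitable drift conditions. We ask how much of this growth restriction is needed, and answer completely for nonexplosive controlled birth and death processes that have a fastest and a slowest action in each state. The rates may grow arbitrarily. First, $B_w$ is a uniqueness class if and only if an explicit logarithmic integral diverges. Second, the equation has at most one nonnegative solution for every nonnegative cost if and only if a second such integral, which compares the fastest policy with the slowest one, diverges. In that case a nonnegative solution, whatever its growth, is the optimal value function. For rates of at most linear growth, the second criterion is the Denjoy--Carleman condition for $n!\,\Lambda_0\cdots\Lambda_{n-1}$, where $\Lambda_k$ is the ratio of the largest to the smallest birth rate in state $k$. Thus uniqueness holds when $\Lambda_n$ grows like $\log n$ and fails when it grows like $(\log n)^{1+\varepsilon}$, even if the rates are bounded. The sufficiency of the first criterion and of the Denjoy--Carleman condition extends to multidimensional models. Three birth and death systems illustrate the results.
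\end{abstract}

\section{Introduction}
Dynamic programming for continuous-time Markov decision processes (CTMDPs) rests on the optimality equation. When the state space is infinite, this equation can have many solutions, and one needs a rule for recognizing the optimal value function among them. For the finite-horizon criterion, Wei and Chen \cite[Theorem 4.2]{wc} prove that the value function is the only solution in the space $B_w$ of functions dominated by a weight $w$. They assume that $w$ dominates the cost and transition rates and that $w$, $w^2$ and $w^3$ satisfy drift inequalities. They apply the result, with $w(i)=i+1$, to a system whose birth and death rates are both controlled. Later work relaxes such hypotheses but keeps a weighted class; see \cite{ghh}, \cite{glz} for the risk-sensitive criterion, and \cite{gpz} for one-sided bounds on discounted costs. For general nonnegative costs, the value function is usually described only as the minimal nonnegative solution; see \cite{pz}.

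Is it in fact the \emph{only} nonnegative solution? For the discounted criterion it is not, even for an uncontrolled birth and death process, since one can add a positive eigenfunction of the generator. On a finite horizon the terminal condition rules out this construction, and the question does not seem to have been considered. This paper has three aims:
\begin{itemize}
\item[(i)] to determine all weights $w$ for which the solution in $B_w$ is unique;
\item[(ii)] to determine when nonnegativity alone identifies the value function;
\item[(iii)] to express both answers directly through the rates when these grow at most linearly.
\end{itemize}

The closest earlier results concern linear parabolic equations. For the heat equation, (i) was settled by T\"acklind \cite{tack}, following Tychonoff \cite{tych}, and (ii) by Widder \cite{wid}. Widder's theorem was extended to variable coefficients in \cite{aro,im}, and conditions for its failure are given in \cite{pin}. Uniqueness classes for the heat equation on graphs are studied in \cite{hua,hks}. In a CTMDP, the difference of two solutions satisfies a linear equation whose rates are arbitrary measurable functions of time, and the ratio between their upper and lower bounds may be unbounded. The growth of this ratio turns out to be decisive for (ii).

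For (i), we bound the difference of two solutions by a logarithmic integral built from the birth and death polynomials of the fastest policy (see Theorem \ref{key}). This gives a sufficient condition for models on a general denumerable space divided into levels. For birth and death models the condition is also necessary, with no regularity required of the weight or of the rates (see Theorem \ref{thmA}).

For (ii), we show that in a birth and death model a nonnegative difference of two solutions is increasing in the state. It is therefore a supersolution for the slowest policy and a subsolution for the fastest one. This leads to a necessary and sufficient condition (see Theorem \ref{thmB}). When the condition holds, it gives a verification theorem with no upper bound on the cost or on the solution (see Theorem \ref{ver}). When it fails, we construct a time-homogeneous cost whose value function is zero but whose optimality equation has a nonzero nonnegative solution. Theorems \ref{linA} and \ref{linB} deal with (iii). To our knowledge these criteria are new.

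Section 2 describes the model and the two uniqueness properties. Section 3 contains the assumptions and the basic estimate. Sections 4 and 5 treat weighted and nonnegative solutions, respectively, and Section 6 gives examples.

\section{The control model and uniqueness problem}
We consider the model $\{S,A,(A(i),i\in S),q(j|i,a),c(i,a)\}$ of \cite{wc}, without constraints. The state space $S$ is denumerable, and each $A(i)$ is a nonempty compact subset of a Polish space $A$. The transition rates are conservative and continuous in $a$, and $q^*(i):=\max_{a\in A(i)}|q(i|i,a)|$. A \emph{cost} is any real function $c(i,a)$ that is continuous in $a$.

Let $\Pi$ be the set of randomized history-dependent policies. We write $\xi_t$ for the state process, and $E_i^\pi$ for the expectation under $\pi$ with $\xi_0=i$; see \cite{kit,wc} for the construction. Fix a horizon $T>0$. For $t\in[0,T]$ put
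\[
V(i,t,\pi):=E_i^\pi\left[\int_0^t\!\int_A c(\xi_{r},a)\,\pi(da|\omega,r)\,dr\right],\qquad V^*(i,t):=\inf_{\pi\in\Pi}V(i,t,\pi),
\]
whenever the expectations are defined.

Under Assumption \ref{A1} below, only finitely many states can be reached from a given state in one jump. Hence, for every function $g$ on $S$, we can define
\begin{align*}
Q^ag(i)&:=\sum_jq(j|i,a)g(j), & Hg(i)&:=\min_{a\in A(i)}\{c(i,a)+Q^ag(i)\},\\
\Qu g(i)&:=\max_{a\in A(i)}Q^ag(i), & \Ql g(i)&:=\min_{a\in A(i)}Q^ag(i).
\end{align*}
With $t$ denoting the remaining time and a prime denoting $\partial/\partial t$, the optimality equation of \cite{wc} reads
\begin{equation}\label{oe}
g'=Hg\quad\text{on }S\times[0,T],\qquad g(\cdot,0)=0.
\end{equation}
A solution is a real function that is continuously differentiable in $t$ for each state. No condition at infinity is imposed. For $w:S\to(0,\infty)$, let $B_w$ be the set of functions $g$ on $S\times[0,T]$ with $\sup|g(i,t)|/w(i)<\infty$.

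\begin{defn}
(a) $B_w$ is a \emph{uniqueness class} if, for every cost, (\ref{oe}) has at most one solution in $B_w$.

(b) The model has the \emph{Widder property} if, for every nonnegative cost, (\ref{oe}) has at most one nonnegative solution.

(c) A \emph{null function} is a function $u$ on $S\times[0,T]$, continuously differentiable in $t$, such that $u(\cdot,0)=0$ and $\Ql u\le u'\le\Qu u$.
\end{defn}

Since $\Ql(g_1-g_2)\le Hg_1-Hg_2\le\Qu(g_1-g_2)$, the difference of two solutions of (\ref{oe}) is a null function. If $u$ is a null function, so is $-u$.

For a nondecreasing function $\Omega:[1,\infty)\to(0,\infty]$ we write
\[
\I(\Omega):=\int_1^\infty\frac{\log\Omega(y)}{y^2}\,dy\in(-\infty,\infty].
\]
A positive sequence $(M_n)$ is called \emph{quasi-analytic} if $\I(\sup_ny^n/M_n)=\infty$. By the theorem of Carleman and Ostrowski (see \cite{man}), this is equivalent to
\begin{equation}\label{dc}
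\sum_{n\ge1}\Big(\inf_{k\ge n}M_k^{1/k}\Big)^{-1}=\infty .
\end{equation}
The property is unaffected if finitely many terms are changed, or if $M_n$ is multiplied by $CK^n$ with constants $C,K>0$.

\section{Preliminaries}
The following assumption is in force throughout the paper.

\begin{ass}\label{A1}
There are a map $\ell$ from $S$ onto $\{0,1,\ldots\}$ with finite level sets, and numbers $\lambda_n>0$ and $\mu_n\ge0$ with $\mu_0=0$, such that the following hold.
\begin{itemize}
\item[{\rm(i)}] If $\ell(i)=n$ and $a\in A(i)$, then $q(j|i,a)=0$ for $\ell(j)>n+1$, and
\[
\sum_{\ell(j)=n+1}q(j|i,a)\le\lambda_n,\qquad \sum_{\ell(j)<n}q(j|i,a)\ge\mu_n .
\]
\item[{\rm(ii)}] The process with birth rates $\lambda_n$ and death rates $\mu_n$, called the fast chain, is nonexplosive.
\end{itemize}
\end{ass}

The converse statements concern birth and death models.

\begin{ass}\label{A2}
$S=\{0,1,\ldots\}$ and $\ell(n)=n$. An action $a=(a_1,a_2)$ in state $n$ gives rate $a_1$ to $n+1$, rate $a_2$ to $n-1$, and no other transitions. The set $A(n)$ lies in a rectangle $[\ul_n,\lambda_n]\times[\mu_n,\overline\mu_n]$, with $\ul_n\ge0$ and $\overline\mu_0=0$, and contains the corners $a^+:=(\lambda_n,\mu_n)$ and $a^-:=(\ul_n,\overline\mu_n)$.
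\end{ass}

Under Assumption \ref{A2} we write $Q^\pm:=Q^{a^\pm}$. The process that always uses $a^-$ is the \emph{slow chain}, and $P_m^-$ and $E_m^-$ refer to it with initial state $m$.

The birth and death polynomials \cite{km} of the fast chain are defined by $\varphi_0=1$ and
\begin{equation}\label{rec}
\lambda_n\big(\varphi_{n+1}(z)-\varphi_n(z)\big)-\mu_n\big(\varphi_n(z)-\varphi_{n-1}(z)\big)=z\varphi_n(z),\qquad n\ge0.
\end{equation}
With $\ii$ the imaginary unit, put $R_n(y):=|\varphi_n(\ii y)|$. Thus $1/R_n$ is the modulus of the characteristic function of the time the fast chain needs to go from $0$ to $n$. Let $\tau_N:=\inf\{t:\ell(\xi_t)=N\}$.

\begin{lem}\label{poly}
\begin{itemize}
\item[{\rm(a)}] $\varphi_n(z)=\prod_{k=1}^n(1+z/x_{n,k})$, where $0<x_{n,1}\le\cdots\le x_{n,n}$ and $x_{n+1,k}\le x_{n,k}$.
\item[{\rm(b)}] For $y>0$, both $\varphi_n(y)$ and $R_n(y)$ are nondecreasing in $n$ and in $y$. The ratio $R_{n+1}(y)/R_n(y)$ increases strictly to $\infty$ with $y$.
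\item[{\rm(c)}] $\lambda_0\cdots\lambda_{n-1}R_n(y)\ge y^n$ for $y>0$. If $\lambda_k+\mu_k\le L(k+1)$ for all $k$, then also $\lambda_0\cdots\lambda_{n-1}R_n(y)\le(2y)^n+(4Ln)^n$.
\item[{\rm(d)}] For $s>0$, the function $g(i):=\varphi_{\ell(i)}(s)$ satisfies $\Qu g\le sg$. Under every policy, $\tau_N\to\infty$ almost surely.
\end{itemize}
\end{lem}

\begin{proof}
Let $J_n$ be the symmetric tridiagonal $n\times n$ matrix with diagonal entries $\lambda_k+\mu_k$, $0\le k<n$, and off-diagonal entries $\sqrt{\lambda_k\mu_{k+1}}$. Expanding the determinant and using (\ref{rec}) gives $\det(z+J_n)=\lambda_0\cdots\lambda_{n-1}\varphi_n(z)$. Since $\varphi_k(0)=1$ for all $k$, the leading minors of $J_n$ are positive. Hence $J_n$ is positive definite, and Cauchy's interlacing theorem gives (a).

Part (b) follows from (a) and the formula
\begin{equation}\label{logder}
\frac{d}{dy}\log R_n(y)=\sum_{k=1}^n\frac{y}{x_{n,k}^2+y^2}.
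\end{equation}

The product in (c) equals $\prod_k|x_{n,k}+\ii y|$, which gives the lower bound. The matrix $-J_n$ has the same characteristic polynomial as the generator of the fast chain restricted to $\{0,\ldots,n-1\}$. The absolute row sums of that generator are at most $2Ln$. So $x_{n,k}\le2Ln$, which gives the upper bound.

The inequality in (d) follows from (b), (\ref{rec}) and Assumption \ref{A1}(i). Dynkin's formula then gives $P_i^\pi(\tau_N\le t)\le e^t\varphi_{\ell(i)}(1)/\varphi_N(1)$ for $N>\ell(i)$. For the fast chain started at $0$ it gives $Ee^{-\tau_N}=1/\varphi_N(1)$, so $\varphi_N(1)\to\infty$ by Assumption \ref{A1}(ii).
\end{proof}

Let $\mathcal G$ be either $H$ or $\Qu$. A function $u$, continuously differentiable in $t$, is a \emph{subsolution} for $\mathcal G$ if $u'\le\mathcal Gu$ and $u(\cdot,0)\le0$. It is a \emph{supersolution} if both inequalities are reversed. Given a function $b$ that is continuous in $t$, let $b^N$ be the function on $\{\ell\le N\}$ that equals $b$ on level $N$ and solves $g'=\mathcal Gg$, $g(\cdot,0)=0$ on $\{\ell<N\}$. It is well defined, because this is a finite system with a Lipschitz right-hand side. The next lemma is standard.

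\begin{lem}\label{comp}
\begin{itemize}
\item[{\rm(a)}] If $u$ is a subsolution and $v$ a supersolution on $\{\ell<N\}$, and $u\le v$ on level $N$, then $u\le v$ on $\{\ell\le N\}$.
\item[{\rm(b)}] If $b$ is a supersolution, then $b^{N+1}\le b^N\le b$. If $b$ is a subsolution, these inequalities are reversed. In either case, if $g:=\lim_N b^N$ is bounded in $t$ for each state, then $g'=\mathcal Gg$ and $g(\cdot,0)=0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $z(t):=\max_{\ell(i)\le N}(u-v)^+(i,t)$ is Lipschitz, and $z(0)=0$. For almost every $t$ with $z(t)>0$, a maximizing state $i$ has $\ell(i)<N$ and satisfies $z'(t)=(u-v)'(i,t)\le\Qu(u-v)(i,t)\le0$. Hence $z=0$.

(b) Let $b$ be a supersolution. Then (a) gives $b^N\le b$. In particular $b^{N+1}\le b=b^N$ on level $N$, and (a) gives $b^{N+1}\le b^N$. The other case is symmetric. The last assertion follows by dominated convergence in the integrated equation.
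\end{proof}

All the uniqueness results below rest on the following estimate.

\begin{thm}\label{key}
Let $u$ be a null function, and let $w_n>0$ satisfy $|u(j,t)|\le w_{\ell(j)}$ for all $j$ and $t$. Then, for $\ell(i)=m$ and $t\in[0,T]$,
\begin{equation}\label{est}
|u(i,t)|\le\varphi_m(3)\,e^{3t}\exp\Big\{-\I\Big(\sup_{n\ge m}\frac{R_n}{w_n}\Big)\Big\}.
\end{equation}
In particular, $u=0$ if $\I(\sup_{n\ge0}R_n/w_n)=\infty$.
\end{thm}

\begin{proof}
We begin with an elementary inequality. For $z>0$ let
\[
\psi(z):=z\log\frac{z+3}{\sqrt{1+z^2}},\qquad r:=\frac3{z+3}\in(0,1).
\]
Then
\[
\psi'(z)=-\tfrac12\log\big((1-r)^2+r^2/9\big)-r+\frac1{1+z^2}.
\]
Since $e^{-2r}-(1-r)^2=(e^{-r}-1+r)(e^{-r}+1-r)\ge r^2/(3e)\ge r^2/9$, we get $\psi'(z)\ge1/(1+z^2)$. Put
\[
\Theta_n(y):=\frac1y\log\frac{\varphi_n(3y)}{R_n(y)}=\sum_{k=1}^n\frac{\psi(x_{n,k}/y)}{x_{n,k}} .
\]
Then $\Theta_n(\infty)=0$, and by (\ref{logder}),
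\begin{equation}\label{theta}
-\frac{d}{dy}\Theta_n(y)=\frac1{y^2}\sum_{k=1}^n\psi'(x_{n,k}/y)\ge\frac1y\,\frac{d}{dy}\log R_n(y).
\end{equation}

Fix $N>m$ and let $\Omega:=\max_{m\le n\le N}R_n/w_n$. By Lemma \ref{poly}(b), there are
\[
1=y_0<y_1<\cdots<y_p<y_{p+1}=\infty,\qquad m\le n_0<n_1<\cdots<n_p=N,
\]
such that $\Omega=R_{n_k}/w_{n_k}$ between $y_k$ and $y_{k+1}$. Define $t_p:=0$ and
\[
3t_{k-1}:=3t_k+\Theta_{n_k}(y_k)-\Theta_{n_{k-1}}(y_k),\qquad 1\le k\le p.
\]
We claim that, for $k=p,p-1,\ldots,0$,
\begin{equation}\label{claim}
u(j,t)\le w_{n_k}e^{3y_k(t-t_k)}\frac{\varphi_{\ell(j)}(3y_k)}{\varphi_{n_k}(3y_k)}\qquad\text{for }\ell(j)\le n_k,\ t\in[0,T].
\end{equation}
By Lemma \ref{poly}(d), the right-hand side is a supersolution for $\Qu$. So, by Lemma \ref{comp}(a), it suffices to check (\ref{claim}) on level $n_k$. For $k=p$ it holds there because $t_p=0$.

Suppose that (\ref{claim}) holds for some $k\ge1$. We have $\varphi_n(3y)=R_n(y)e^{y\Theta_n(y)}$ and $R_{n_k}(y_k)/w_{n_k}=R_{n_{k-1}}(y_k)/w_{n_{k-1}}$. Hence on level $n_{k-1}$ the right-hand side of (\ref{claim}) equals $w_{n_{k-1}}e^{3y_k(t-t_{k-1})}$. Together with the assumed bound, this gives on that level
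\[
u(j,t)\le w_{n_{k-1}}\min\{1,e^{3y_k(t-t_{k-1})}\}\le w_{n_{k-1}}e^{3y_{k-1}(t-t_{k-1})}.
\]
The claim follows.

For $k=0$, the claim says that
\[
u(i,t)\le\varphi_m(3)e^{3t}\exp\{-3t_0-\Theta_{n_0}(1)-\log\Omega(1)\}.
\]
By (\ref{theta}) and an integration by parts,
\begin{align*}
3t_0+\Theta_{n_0}(1)&=\sum_{k=0}^p\big[\Theta_{n_k}(y_k)-\Theta_{n_k}(y_{k+1})\big]\\
&\ge\int_1^\infty\frac{d\log\Omega(y)}{y}=\I(\Omega)-\log\Omega(1).
\end{align*}
We apply this to $u$ and to $-u$ and let $N\to\infty$. Monotone convergence gives (\ref{est}).

Finally, $R_n\le R_m$ for $n\le m$. So $\sup_{n\ge0}R_n/w_n$ is at most a constant multiple of $\sup_{n\ge m}R_n/w_n$, which proves the last assertion.
\end{proof}

For the converse results we adapt Tychonoff's construction \cite{tych}, using the infinite convolutions of Ingham \cite{ing}.

\begin{lem}\label{constr}
Suppose that Assumption \ref{A2} holds. Let $\Omega$ be nondecreasing, with $\I(\Omega)<\infty$ and $\sup_{y\ge1}R_n(y)/\Omega(y)<\infty$ for each $n$. Put $\Omega(y):=\Omega(1)$ for $0\le y<1$. For each $\delta>0$ there are a function $\kappa\ge0$ with $\int_0^\infty\kappa(y)\Omega(y)\,dy<\infty$ and a function $u$ on $S\times\mathbb R$ such that the following hold.
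\begin{itemize}
\item[{\rm(a)}] $u'=Q^+u$, the function $u$ vanishes for $t\notin(0,\delta)$, and $u(0,t)>0$ for some $t$.
\item[{\rm(b)}] $|u(n,t)|+|u'(n,t)|\le\int_0^\infty\kappa(y)R_n(y)\,dy$.
\item[{\rm(c)}] Let $D_{-1}:=0$, $D_n:=\max_t|u(n+1,t)-u(n,t)|$, and
\begin{equation}\label{cost}
c(n,a):=(\lambda_n-a_1)D_n+(a_2-\mu_n)D_{n-1}\ge0 .
\end{equation}
For this cost $V^*=0$, and both $0$ and $u$ solve {\rm(\ref{oe})}.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Omega_1(y):=(1+y)^3\max\{1,\Omega(y)\}$ and $y_k:=\inf\{y\ge1:\log\Omega_1(y)\ge k\}$. Then $\sum_{k\ge1}1/y_k\le\I(\Omega_1)<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}2e/y_k\le\delta$.

Consider a sum of independent variables that are uniform on $[0,2e/y_k]$, $k\ge k_0$, and let $\hat v$ be the Fourier transform of its law. The $k$th factor of $\hat v(y)$ has modulus at most $1$, and at most $1/e$ when $|y|\ge y_k$. Hence $|\hat v(y)|\le e^{k_0}/\Omega_1(|y|)$ for $|y|\ge1$. Since $\Omega$ grows faster than every polynomial, the law has a smooth density $v$, which is supported in $[0,\delta]$. Define
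\[
u(n,t):=\varphi_n\Big(\frac d{dt}\Big)v(t)=\frac1{2\pi}\int_{\mathbb R}\varphi_n(\ii y)\hat v(y)e^{\ii yt}\,dy,\qquad \kappa(y):=\frac{(1+y)|\hat v(y)|}{\pi}.
\]
Then $\kappa\Omega$ is integrable, (a) follows from (\ref{rec}), and (b) follows from the integral representation.

For (c), note that $Q^+u(n,t)-Q^au(n,t)\le c(n,a)$, with equality for $a=a^+$. Thus $Hu=Q^+u=u'$. Since $c\ge0$ and $c(n,a^+)=0$, we also have $H0=0$ and $V^*=0$.
\end{proof}

\section{Uniqueness in the weighted case}
We now determine which spaces $B_w$ are uniqueness classes. For $w:S\to(0,\infty)$ put $w_n:=\max_{\ell(i)=n}w(i)$.

\begin{thm}\label{thmA}
$B_w$ is a uniqueness class if
\begin{equation}\label{condA}
\int_1^\infty\log\Big(\sup_{n\ge0}\frac{R_n(y)}{w_n}\Big)\frac{dy}{y^2}=\infty .
\end{equation}
Under Assumption \ref{A2}, this condition is also necessary.
\end{thm}

\begin{proof}
For sufficiency, apply Theorem \ref{key} to the difference of two solutions, with $w_n$ multiplied by a constant. If (\ref{condA}) fails, apply Lemma \ref{constr} with $\Omega:=\sup_nR_n/w_n$ and $\delta:=T$. Part (b) of that lemma shows that $u\in B_w$. Parts (a) and (c) give two distinct solutions.
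\end{proof}

For rates of linear growth, the death rates disappear from the criterion.

\begin{thm}\label{linA}
Suppose that Assumption \ref{A2} holds and $q^*(n)\le L(n+1)$ for all $n$. Then $B_w$ is a uniqueness class if and only if the sequence $M_n:=w(n)\lambda_0\cdots\lambda_{n-1}$ is quasi-analytic.
\end{thm}

\begin{proof}
By Lemma \ref{poly}(c),
\[
\frac{y^n}{M_n}\le\frac{R_n(y)}{w(n)}\le\frac{(2y)^n}{M_n}+\frac{(4Ln)^n}{M_n}.
\]
The first inequality shows that quasi-analyticity implies (\ref{condA}). Conversely, suppose that the series in (\ref{dc}) converges. Its terms are nonincreasing, so $M_n^{1/n}/n\to\infty$. Hence $(4Ln)^n/M_n$ is bounded, and the second inequality shows that (\ref{condA}) fails.
\end{proof}

\begin{rem}
Theorem \ref{thmA} is the counterpart for (\ref{oe}) of T\"acklind's theorem \cite{tack}. Unlike the results of \cite{wc,ghh}, it needs no drift inequality for $w$ and no bound on the cost. Those results, on the other hand, allow jumps of unbounded size, whereas Assumption \ref{A1} permits only finitely many destinations from each state.
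\end{rem}

\section{Uniqueness in the nonnegative case}
In this section the upper bound on solutions is removed altogether. Consider the following property:
\begin{itemize}
\item[(N)] every nonnegative null function is zero.
\end{itemize}
We first show that (N) gives a verification theorem with one-sided bounds only. The choice $w\equiv1$ is always allowed in it.

\begin{thm}\label{ver}
Suppose that {\rm(N)} holds. Let $w\ge1$ satisfy $\Qu w\le\rho w$, and let $c(i,a)\ge-Mw(i)$, for some constants $\rho,M\ge0$.
\begin{itemize}
\item[{\rm(a)}] Every solution $g$ of {\rm(\ref{oe})} with $\inf g/w>-\infty$ equals $V^*$. Any measurable $f(i,t)$ attaining the minimum in $Hg(i,t)$ defines an optimal deterministic Markov policy, which uses the action $f(\xi_{r-},T-r)$ at time $r$.
\item[{\rm(b)}] Such a solution exists if and only if $V^*(i,T)<\infty$ for all $i\in S$.
\end{itemize}
In particular, the model has the Widder property.
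\end{thm}

\begin{proof}
Dynkin's formula up to $\tau_N$ and Fatou's lemma give $E_i^\pi w(\xi_r)\le e^{\rho r}w(i)$. So the negative part of the cost is integrable. Let $V_N(i,t,\pi)$ be the expected cost up to time $t\wedge\tau_N$. By Lemma \ref{poly}(d), it converges to $V(i,t,\pi)\in(-\infty,\infty]$.

For $C\ge M$ put $b(i,t):=Ce^{(\rho+1)t}w(i)$. Then $b'\ge\Qu b+Mw$. Hence $-b$ is a subsolution for $H$, and $b$ is a supersolution for $\Qu$. Let $g^N:=(-b)^N$, formed with $H$, and $k^N:=b^N$, formed with $\Qu$. By Lemma \ref{comp}, $g^N$ increases to some $g_*\ge-b$, and $k^N$ decreases to a nonnegative null function. By (N), $k^N\to0$. For $N>\ell(i)$ and any $\pi$, Dynkin's formula gives
\begin{equation}\label{dyn}
g^N(i,t)\le V_N(i,t,\pi),\qquad E_i^\pi\big[b(\xi_{\tau_N},t-\tau_N);\,\tau_N\le t\big]\le k^N(i,t).
\end{equation}
In particular, $g_*\le V^*$.

(a) Take $C$ so large that $g\ge-b$. Lemma \ref{comp} shows that $g_*\le g$ and that $g_*$ solves (\ref{oe}). By (N), $g=g_*\le V^*$. Now fix $t$, and let $\pi$ use the action $f(\xi_{r-},t-r)$ at time $r\le t$. Dynkin's formula, the bound $g\ge-b$ and (\ref{dyn}) give
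\[
g(i,t)\ge V_N(i,t,\pi)-k^N(i,t).
\]
Letting $N\to\infty$, we obtain $g(i,t)\ge V(i,t,\pi)\ge V^*(i,t)$.

(b) Necessity follows from (a). Conversely, $g_*(i,t)\le V^*(i,t)\le V^*(i,T)+MTe^{\rho T}w(i)$. If the right-hand side is finite for all $i$, then $g_*$ solves (\ref{oe}) by Lemma \ref{comp}(b).
\end{proof}

To decide when (N) holds, we use the fact that two independent birth and death processes cannot pass each other without meeting; compare \cite{km59}.

\begin{lem}\label{mono}
Under Assumption \ref{A2}, every nonnegative null function $u$ is nondecreasing in the state. Consequently $Q^-u\le u'\le Q^+u$.
\end{lem}

\begin{proof}
Choose measurable selectors attaining $\Ql u$ and $\Qu u$. A suitable mixture of them gives measurable generators $Q(t)$, with rates in the rectangles of Assumption \ref{A2}, such that $u'=Q(t)u$.

Fix $t$ and $j<n<N$. Let $\xi$ and $\eta$ be independent chains on $[0,t]$, started at $j$ and $n$, each with generator $Q(t-r)$ at time $r$. They are nonexplosive by Lemma \ref{poly}(d). Let $\sigma$ be their first meeting time, and let $\tau_N$ refer to $\xi$. The process $u(\xi_r,t-r)$ stopped at $\tau_N$ is a bounded martingale in the joint filtration. Since $u(\cdot,0)=0$,
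\[
u(j,t)=E\big[u(\xi_\sigma,t-\sigma);\,\sigma\le\tau_N\wedge t\big]+E\big[u(N,t-\tau_N);\,\tau_N<\sigma,\ \tau_N\le t\big].
\]
The first term is at most $u(n,t)$, because $\xi_\sigma=\eta_\sigma$ and $u(\eta_r,t-r)$ is a nonnegative supermartingale.

The two chains almost surely never jump at the same time, so $\eta$ stays above $\xi$ before $\sigma$. On the event in the second term we therefore have $\sup_{r\le t}\eta_r>N$. By independence, the second term is at most
\[
P\Big(\sup_{r\le t}\eta_r>N\Big)\,E\big[u(N,t-\tau_N);\,\tau_N\le t\big]=P\Big(\sup_{r\le t}\eta_r>N\Big)\,u(j,t).
\]
This tends to $0$ as $N\to\infty$, so $u(j,t)\le u(n,t)$. Finally, $\Ql=Q^-$ and $\Qu=Q^+$ on nondecreasing functions.
\end{proof}

We can now state the main result. Define
\[
\Phi_{m,h}(y):=E_m^-\big[R_{\xi_h}(y)\big].
\]
Here the function $R$ comes from the fast chain, while the expectation refers to the slow chain.

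\begin{thm}\label{thmB}
Under Assumption \ref{A2}, the following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] The model has the Widder property.
\item[{\rm(b)}] Property {\rm(N)} holds.
\item[{\rm(c)}] For every $h>0$ there is a state $m$ such that
\begin{equation}\label{condB}
\int_1^\infty\frac{\log\Phi_{m,h}(y)}{y^2}\,dy=\infty .
\end{equation}
\end{itemize}
In particular, these properties do not depend on $T$. If they fail, there is a nonnegative cost, affine in the action, for which $V^*=0$ but {\rm(\ref{oe})} has a nonzero nonnegative solution.
\end{thm}

\begin{proof}
(c)$\Rightarrow$(b). Let $u\ge0$ be a null function, and put $U(n,t):=\int_0^tu(n,r)\,dr$. By Lemma \ref{mono}, $U$ is nondecreasing in both variables. Integrating the inequalities of that lemma gives $Q^-U\le U'\le Q^+U$. So $U$ is also a null function.

Fix $h\in(0,T)$, take $m$ as in (c), and put $w_n:=1+U(n,T-h)$. Under the slow chain, $U(\xi_r,T-r)$ is a nonnegative supermartingale. Hence $E_m^-[w_{\xi_h}]\le1+U(m,T)$, and
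\[
\Phi_{m,h}(y)\le\big(1+U(m,T)\big)\sup_{n\ge0}\frac{R_n(y)}{w_n}.
\]
By (\ref{condB}), $\I(\sup_nR_n/w_n)=\infty$. Theorem \ref{key}, applied on $[0,T-h]$, shows that $U=0$ there. Since $h$ is arbitrary and $u$ is continuous in $t$, we get $u=0$.

(b)$\Rightarrow$(a). This is contained in Theorem \ref{ver}.

(a)$\Rightarrow$(c). Suppose that, for some $h>0$, we have $\I(\Phi_{m,h})<\infty$ for all $m$. By dominated convergence there are $\varepsilon_m>0$ with $\I(\max\{1,\varepsilon_m\Phi_{m,h}\})\le2^{-m}$. Then
\[
\Omega:=\max\Big\{1,\ \sup_m\varepsilon_m\Phi_{m,h}\Big\}
\]
is nondecreasing and $\I(\Omega)<\infty$. The slow chain stays at $m$ during $[0,h-r]$ with probability at least $e^{-q^*(m)h}$. Hence
\begin{equation}\label{earlier}
E_m^-\big[R_{\xi_r}(y)\big]\le e^{q^*(m)h}\Phi_{m,h}(y)\le C_m\Omega(y),\qquad 0\le r\le h,
\end{equation}
where $C_m:=e^{q^*(m)h}/\varepsilon_m$. The case $r=0$ shows that Lemma \ref{constr} applies. Let $u$, $\kappa$, $D_n$ and $c$ be given by that lemma with $\delta:=\min\{h,T\}$. The solution $u$ need not be nonnegative, so we construct a supersolution above $|u|$.

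Put
\[
G(n):=\max_t|u(0,t)|+\sum_{k=0}^{n-1}D_k,\qquad F(n):=\max_t|u'(n,t)|.
\]
Then $|u|\le G$, and (\ref{cost}) says that $c(n,a)=Q^+G(n)-Q^aG(n)$. The equation $u'=Q^+u$ gives $\lambda_nD_n\le\mu_nD_{n-1}+F(n)$, that is, $Q^+G\le F$. By Lemma \ref{constr}(b) and (\ref{earlier}),
\[
Z(n,t):=E_n^-\left[\int_0^tF(\xi_r)\,dr\right]\le hC_n\int_0^\infty\kappa(y)\Omega(y)\,dy<\infty,\qquad 0\le t\le h.
\]
The backward equation for bounded truncations of $F$, together with monotone convergence, gives $Z'=F+Q^-Z$. Therefore $W:=G+Z$ satisfies
\[
W'=F-Q^-G+Q^-W\ge Q^+G-Q^-G+Q^-W=c(\cdot,a^-)+Q^-W\ge HW .
\]

Thus, on $[0,\delta]$, $W$ is a supersolution for $H$ that lies above the two solutions $0$ and $u$. By Lemma \ref{comp}, $W^N$ decreases to a solution $g\ge\max\{0,u\}$ on $[0,\delta]$, and $g\ne0$ by Lemma \ref{constr}(a). Since $H0=0$, the function $g(n,(t-T+\delta)^+)$ is a nonzero nonnegative solution on $[0,T]$. As $0$ is also a solution, (a) fails. This proves the last assertion as well.
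\end{proof}

For rates of linear growth, the criterion depends only on how far the controller can reduce the upward rates. Its sufficiency does not need the birth and death structure.

\begin{thm}\label{linB}
Suppose that $q^*(i)\le L(\ell(i)+1)$ for all $i\in S$.
\begin{itemize}
\item[{\rm(a)}] Suppose that there are $n_0$ and numbers $\ul_n>0$, $n\ge n_0$, with the following property: for each state $j$ of level $n+1$ there is a state $i$ of level $n$ with $\min_aq(j|i,a)\ge\ul_n$. If the sequence
\begin{equation}\label{Mn}
M_n:=n!\prod_{n_0\le k<n}\frac{\lambda_k}{\ul_k}
\end{equation}
is quasi-analytic, then {\rm(N)} holds.
\item[{\rm(b)}] Under Assumption \ref{A2}, the model has the Widder property if and only if there is $n_0$ such that $\ul_n>0$ for all $n\ge n_0$ and the sequence {\rm(\ref{Mn})} is quasi-analytic.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $u\ge0$ be a null function, and let $h\in(0,T)$ and $t\le T-h$. Given $j$ with $\ell(j)=n>n_0$, choose states $i_{n_0},\ldots,i_n=j$ with $\ell(i_k)=k$ and $\min_aq(i_{k+1}|i_k,a)\ge\ul_k$. Put $z_k(r):=e^{L(n+1)r}u(i_k,t+r)$. Since $u'\ge\Ql u$ and $u\ge0$, we have $z_n'\ge0$, and $z_k'\ge\ul_kz_{k+1}$ for $k<n$. Repeated integration gives
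\[
e^{L(n+1)h}u(i_{n_0},t+h)\ge u(j,t)\,\frac{h^{n-n_0}}{(n-n_0)!}\prod_{n_0\le k<n}\ul_k .
\]
The levels are finite. So there are constants $C$ and $K$ such that $u(j,t)\le w_{\ell(j)}$ on $S\times[0,T-h]$, where $w_n:=CK^nn!/\prod_{n_0\le k<n}\ul_k$.

By Lemma \ref{poly}(c), $R_n(y)/w_n$ is at least a fixed positive multiple of $(y/K)^n/M_n$. Theorem \ref{key} therefore gives $u=0$ on $[0,T-h]$, and $h$ is arbitrary.

(b) Sufficiency follows from (a) and Theorem \ref{ver}. For necessity we show that Theorem \ref{thmB}(c) fails in the two remaining cases.

If $\ul_n=0$ for infinitely many $n$, the slow chain stays in a finite set from each initial state. Then every $\Phi_{m,h}$ has polynomial growth, and $\I(\Phi_{m,h})<\infty$.

Now let $\ul_n>0$ for $n\ge n_0$, and suppose that (\ref{Mn}) is not quasi-analytic. Fix $h>0$ with $2h<1$ and $4eLh<1$. Given $m$, put $p:=\max\{m,n_0\}$. The passage times of the slow chain from $k$ to $k+1$ are independent and have densities at most $\ul_k$. Hence, for $n>p$,
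\[
P_m^-(\xi_h=n)\le\frac{h^{n-p}}{(n-p)!}\prod_{p\le k<n}\ul_k\le\frac{n^ph^{n-p}}{n!}\prod_{p\le k<n}\ul_k .
\]
We have $M_n\ge n!\ge(n/e)^n$. By Lemma \ref{poly}(c), there are constants $C$ and $C'$, independent of $y$, such that
\begin{align*}
\Phi_{m,h}(y)&\le R_p(y)+C\sum_{n>p}n^ph^n\,\frac{(2y)^n+(4Ln)^n}{M_n}\\
&\le R_p(y)+C'\Big(1+\sup_n\frac{y^n}{M_n}\Big).
\end{align*}
Thus $\I(\Phi_{m,h})<\infty$ for all $m$.
\end{proof}

\begin{rem}
(a) When (N) holds, Theorem \ref{ver} gives the uniqueness and verification statements of \cite[Theorem 4.2]{wc} in a larger class of functions. It uses only the drift inequality for $w$. The drift inequalities for $w^2$ and $w^3$, the bound $q^*\le Lw$ and the upper bound on the cost are not needed.

(b) Theorem \ref{linB}(a) covers, for example, open queueing networks with finitely many stations and single arrivals. It suffices that the arrival rate at each station lie between two positive constants and that the total service rate grow at most linearly. One takes the total number of customers as the level, and $\mu_n=0$.

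(c) Deriving a growth bound from positivity and then applying a uniqueness theorem for that growth is the classical route to Widder's theorem; see \cite{aro,im}. Theorem \ref{thmB} shows that nothing is lost along this route if the growth bound is taken to be integrability under the slow chain.
\end{rem}

\section{Examples}
We apply the results to three birth and death systems. In each of them $A(n)$ is a rectangle. The birth rates grow at most linearly, so Assumptions \ref{A1} and \ref{A2} hold.

\begin{exm}\label{e1}
(The system of \cite[Example 6.1]{wc}.) Let $\alpha,\beta>0$. In state $0$ the birth rate is chosen in $[0,2\alpha]$. In state $n\ge1$ the birth rate is chosen in $[\alpha(n-1),\alpha(n+1)]$, and the death rate in $[\beta(n-1),\beta(n+1)]$.
\end{exm}

\begin{exm}\label{e2}
(Admission control.) A single server works at rate $\beta>0$. In state $n$ the arrival rate is chosen in $[\epsilon_n,1]$, where $0\le\epsilon_n\le1$.
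\end{exm}

\begin{exm}\label{e3}
(A logistic population without control.) The birth rate is $n+1$ and the death rate is $n^2$.
\end{exm}

\begin{prop}\label{ex}
Let $\theta\ge0$.
\begin{itemize}
\item[{\rm(a)}] Example \ref{e1} has the Widder property. For $w(n):=(\log(n+e))^{\theta n}$, the space $B_w$ is a uniqueness class if and only if $\theta\le1$.
\item[{\rm(b)}] Example \ref{e2} with $\epsilon_n:=(\log(n+e))^{-\theta}$ has the Widder property if and only if $\theta\le1$. With $\epsilon_n\equiv0$ it does not have the property.
\item[{\rm(c)}] Example \ref{e3} does not have the Widder property. The weight $w(n):=\varphi_n(1)$ satisfies $Q^+w=w$ and $\sup_nq^*(n)/w(n)<\infty$, but $B_w$ is not a uniqueness class.
\end{itemize}
\end{prop}

\begin{proof}
(a) For $n\ge2$ we have $\lambda_n/\ul_n\le3$. So the sequence (\ref{Mn}) with $n_0=2$ satisfies $M_n^{1/n}=O(n)$, and Theorem \ref{linB} applies. Next, $\lambda_0\cdots\lambda_{n-1}=2\alpha^nn!$ for $n\ge1$. Hence the sequence in Theorem \ref{linA} has $M_n^{1/n}\asymp n(\log n)^\theta$, and (\ref{dc}) holds exactly when $\theta\le1$.

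(b) The sequence (\ref{Mn}) has $M_n^{1/n}\asymp n(\log n)^\theta$. Both assertions follow from Theorem \ref{linB}(b).

(c) The chain is reversible with respect to the weights $p_n:=1/n!$. The recursion (\ref{rec}) gives
\[
\lambda_np_n\big(w(n+1)-w(n)\big)=\sum_{k\le n}p_kw(k)\ge1.
\]
So $w(n+1)\ge n!/(n+1)$, and $q^*/w$ is bounded.

By interlacing, $\sum_{k\ge2}1/x_{n,k}$ is at most the trace of the inverse of the matrix obtained from $J_n$ by deleting its first row and column. This is the trace of the Green function of the chain killed at $0$ and $n$. Its diagonal entry at $j$ is at most $p_j\sum_{k<j}(\lambda_kp_k)^{-1}$. Hence
\[
\sum_{k=2}^n\frac1{x_{n,k}}\le\sum_{k\ge0}\frac1{\lambda_kp_k}\sum_{j>k}p_j\le\sum_{k\ge0}\frac2{(k+1)^2}<\infty .
\]
The products $\prod_{k=2}^n|1+\ii y/x_{n,k}|$ increase with $n$ to a limit $B(y)$. Since
\[
\int_0^\infty\log|1+\ii y/x|\,\frac{dy}{y^2}=\frac{\pi}{2x},
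\]
monotone convergence gives $\I(B)<\infty$.

For $y\ge1$ we have $|1+\ii y/x_{n,1}|\le yw(n)$, and therefore $R_n(y)\le yB(y)w(n)$. So (\ref{condA}) fails. Moreover, $\Phi_{m,h}(y)\le yB(y)e^hw(m)$, so (\ref{condB}) fails for all $m$ and $h$. Theorems \ref{thmA} and \ref{thmB} complete the proof.
\end{proof}

\begin{rem}
(a) For Example \ref{e1}, uniqueness is proved in \cite{wc} for costs and solutions of linear growth. By Proposition \ref{ex}(a) and Theorem \ref{ver}, linear \emph{lower} bounds on the cost and on the solution are enough.

(b) Example \ref{e2} shows that control alone can create extra nonnegative solutions. Its rates are bounded. If $\epsilon_n>0$ for all $n$, then the chain of each stationary policy has the Widder property by Theorem \ref{linB}. Nevertheless the controlled model loses the property when $\theta>1$.

(c) In Example \ref{e3} the cost (\ref{cost}) is zero. So the drift conditions on $w^2$ and $w^3$ in \cite[Theorem 4.2]{wc} cannot both be omitted in general.
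\end{rem}

\end{document}
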